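\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\vspace{.2cm}\textbf{#1}\ }

\title{Halts versus handovers in optimal production by two types of agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents of two types, in coprime numbers $r_1>r_2$, are to make $n=r_1+r_2$ identical objects in the least possible time. This takes at least $n-1$ exchanges of objects. We show that the fewest halts in which $n-1$ exchanges will suffice is of order $r_1/r_2+\ln n$. For all but an arbitrarily small proportion of pairs it is $\log_2n+O(\ln\ln n)$, and allowing $e$ further exchanges $(1\le e\le n)$ changes it to $\log_2(n/e)+O(\ln n/\ln\ln n)$.
\end{abstract}

\section{Introduction and background to the problem}

In [1] Higgins studied the manufacture of $n$ identical objects by $n$ agents with differing work rates. A scheme is optimal when no agent is ever idle and all finish together, and to bring this about production must be halted now and then so that partly built objects can change hands. For two types of agent, in coprime numbers $r_1>r_2$, he constructed the \emph{Euclidean scheme}, whose number of halts is the sum of the quotients in the Euclidean algorithm for $(r_1,r_2)$. This sum is at least $1.44\log_2n-O(1)$, is typically about $\frac{12}{\pi^2}\ln n\ln\ln n$ [2], and exceeds $n/2$ when $r_1=r_2+1$.

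A halt may involve one pair of objects or nearly all of them, so the number of handovers is a second, separate cost. It is the one usually counted in scheduling theory, where Gonzalez and Sahni [3] showed that $n$ processors of differing speeds can be scheduled optimally with at most $2(n-1)$ preemptions. The Euclidean scheme, although designed with halts in view, turns out to make exactly $n-1$ exchanges of pairs of objects, and no optimal scheme makes fewer. We call an optimal scheme with $n-1$ exchanges \emph{lean}. How few halts can a lean scheme have, and how many further exchanges does it cost to save a halt? We know of no earlier treatment of these questions.

For every coprime pair, the least number of halts in a lean scheme lies between $\max(r_1/r_2,\log_2n)$ and $r_1/r_2+5\log_2r_2+8$. For all but an arbitrarily small proportion of pairs it is $\log_2n+O(\ln\ln n)$. For those same pairs an allowance of $e$ further exchanges, $1\le e\le n$, makes it $\log_2(n/e)+O(\ln n/\ln\ln n)$, so that to first order each doubling of the allowance saves one halt. When $r_1/r_2$ is bounded we also determine exactly when the lean minimum is asymptotic to $\log_2n$. It follows that the Euclidean scheme is never the best lean scheme once $r_2$ is large.

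Our bound for all pairs has the same shape as that of Kenyon [4], who improved on the Euclidean method of tiling a rectangle by squares, but the proofs are different. A lean scheme is a tree, and the sizes of its subtrees behave much like an addition chain (see Brauer [5]) in which the permitted sums are governed by a rotation of the circle. To profit from further exchanges we use the idea, found in H\aa stad [6] and Alon and V\~u [7], that Hadamard matrices let a few equations with small coefficients encode very large integers. A recent sharp result of that kind is in [8].

Section 2 formulates the problem and proves the lower bounds. The schemes are constructed in Section 3, and in Section 4 we bring the two together.

\section{The exchange problem}

\subsection{Definition and basic features of a lean scheme}

There are $r_1$ agents of type 1 and $r_2$ of type 2, the two types having different speeds. Throughout, $r_1$ and $r_2$ are coprime and, unless we say otherwise, $r_1\ge r_2$. We put $n=r_1+r_2$ and $\theta=r_2/n\le\frac12$. For an integer $z$ we write $\tau(z)$ for the fractional part of $z\theta$, and $\|x\|$ denotes the distance from $x$ to the nearest integer.

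Scale time so that an optimal scheme occupies $[0,1]$. By [1, Proposition 2.1.5(c)], a scheme is optimal if and only if each object is worked continuously and spends a total time $\theta$ with agents of type 2. Passing an object between agents of the same type achieves nothing, so we disregard such transfers.

\head{Definition 2.1.1} (a) A \emph{record} is a step function $[0,1]\to\{0,1\}$ with integral $\theta$. Its \emph{jumps}, which may occur at any real times in $(0,1)$, are alternately \emph{rises} and \emph{falls}. Values at single points are ignored.

(b) We identify an optimal scheme $S$ with a list of $n$ records whose sum is the constant $r_2$, each record showing when one object is with a type 2 agent. A \emph{handover} is a jump of one of the records. The \emph{halting number} $h(S)$ is the number of distinct times at which jumps occur.

(c) At each halt there are as many rises as falls, and we pair them off into \emph{exchanges}. The \emph{exchange graph} has the objects as its vertices and one edge for each exchange. The edge is labelled by its time and directed from the object whose record falls to the one whose record rises.

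\vspace{.2cm}
Multiple edges may occur, but the edges at any vertex have distinct labels. For a step function $\chi:[0,1]\to\{0,1\}$ we have
\begin{equation}
\int_0^1\chi\equiv\sum(\text{times of falls})-\sum(\text{times of rises})\pmod1 .
\end{equation}
Summing (1) over a set $U$ of objects gives
\begin{equation}
|U|\theta\equiv\sum(\text{labels leaving }U)-\sum(\text{labels entering }U)\pmod1 .
\end{equation}

\head{Proposition 2.1.2} (a) The exchange graph of an optimal scheme $S$ is connected, so $S$ has at least $n-1$ exchanges. Also $h(S)\ge r_1/r_2$.

(b) The Euclidean scheme $E=E(r_1,r_2)$ has exactly $n-1$ exchanges.

\begin{proof}
(a) If $U$ is a component then $|U|\theta$ is an integer by (2), whence $|U|=n$. The halts cut $[0,1]$ into $h(S)+1$ intervals, in each of which $r_2$ objects are with type 2 agents. Every object must have a turn, so $(h(S)+1)r_2\ge n$.

(b) The stage of $E$ belonging to the line $r_i=a_ir_{i+1}+r_{i+2}$ of the Euclidean algorithm has $a_i$ halts, with $r_{i+1}$ exchanges at each [1, Definition 3.1]. The total is $\sum_i(r_i-r_{i+2})=r_1+r_2-1$.
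\end{proof}

\head{Definition 2.1.3} An optimal scheme with $n-1+e$ exchanges has \emph{surplus} $e$. It is \emph{lean} if $e=0$, that is, if its exchange graph is a tree. We write $h_e=h_e(r_1,r_2)$ for the least halting number of an optimal scheme of surplus at most $e$.

\head{Example 2.1.4} The scheme $E(6,5)$ has $1+5=6$ halts. The scheme below, in which times have been multiplied by $11$, also has $10$ exchanges but halts only at times $3,5,6,9$ and $10$.

\begin{center}
\begin{tabular}{|c|c|}
\hline
Number of objects & Time spent with type 2 agents\\
\hline\hline
4 & $[0,5]$\\
2 & $[5,10]$\\
2 & $[5,9]\cup[10,11]$\\
1 & $[0,3]\cup[9,11]$\\
1 & $[3,6]\cup[9,11]$\\
1 & $[6,11]$\\
\hline
\end{tabular}
\end{center}

The step from which the Euclidean scheme is built can be placed in front of any scheme.

\head{Lemma 2.1.5} For coprime $r_1,r_2$, in either order of size,
\[
h_0(r_1+r_2,r_2)\le h_0(r_1,r_2)+1 .
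\]

\begin{proof}
Scale a lean scheme for $(r_1,r_2)$ to have length $n$. Precede it by an interval of length $r_2$ during which the type 2 agents work on $r_2$ new objects, and leave the new objects with type 1 agents thereafter. Every object spends time $r_2$ with type 2 agents, and we have added one halt, $r_2$ objects and $r_2$ exchanges.
\end{proof}

\subsection{Lower bounds for the halting number}

A \emph{pendant tree} is a set $U$ of vertices that induces a tree and is joined to the rest of the exchange graph by just one edge, its \emph{stem}. The end of the stem in $U$ is the \emph{root}, and $U$ \emph{hangs from} the other end. By (2) the stem has label $\tau(|U|)$ if it leaves $U$, and $\tau(-|U|)$ if it enters $U$.

\head{Theorem 2.2.1} (a) $h_0\ge\log_2n$.

(b) An optimal scheme with surplus $e\ge1$ and $h$ halts has $n\le6eh2^h$. Hence, for all $e\ge1$,
\[
h_e\ge\log_2(n/e)-\log_2(6\log_2n).
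\]

\begin{proof}
Consider an optimal scheme with $h$ halts, and call a pendant tree \emph{small} if it has at most $n/2$ vertices. The size of a small pendant tree is determined by the label of its stem. List the distinct labels of such stems so that the corresponding sizes are $s_1\le\dots\le s_l$, where $l\le h$, and put $P_j=1+s_1+\dots+s_j$.

Removing the root of a pendant tree leaves strictly smaller pendant trees whose stems have distinct labels. Therefore
\begin{equation}
s_j\le P_{j-1},\qquad P_j\le2P_{j-1}.
\end{equation}
In particular a vertex, together with the small pendant trees hanging from it, accounts for at most $P_l\le2^h$ vertices.

(a) Every tree has a vertex whose removal leaves components of size at most $n/2$. Hence $n\le P_l\le2^h$.

(b) If some pendant tree is not small, a minimal such tree shows that $n/2<2^h$, and we are done. Otherwise delete vertices of degree one until none remains. What is left is a connected graph $\Gamma$ with at least $n/2^h$ vertices, all of degree at least two, and with $e-1$ more edges than vertices. If $e=1$ then $\Gamma$ is a cycle. If $e>1$ it has at most $2(e-1)$ vertices of degree three or more, and these divide it into at most $3(e-1)$ paths, possibly closed. In either case $\Gamma$ is a union of at most $3e$ paths whose inner vertices have degree two in $\Gamma$.

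Suppose that two edges of one such path have the same label and point the same way along it. Let $U$ consist of the vertices between them and the deleted trees hanging from those vertices. Then $0<|U|<n$, yet $|U|\theta$ is an integer by (2), which is impossible. So each path has at most $2h$ edges, and $n/2^h\le6eh$.

The final assertion is trivial if $h_e\ge\log_2n$. Otherwise, by (a), a scheme attaining $h_e$ has surplus between $1$ and $e$, and so $n\le6e(\log_2n)2^{h_e}$.
\end{proof}

More halts are needed when $\theta$ is very close to a fraction of small denominator. For $R\ge2$ let $\lambda_R$ be the positive root of $\lambda^R=\lambda^{R-1}+\dots+\lambda+1$. Then $\lambda_R>\frac32$ and $\lambda_R=2-\lambda_R^{-R}$, so
\begin{equation}
2-(2/3)^R<\lambda_R<2 .
\end{equation}

\head{Proposition 2.2.2} For each positive integer $a$ there are constants $c_a>0$ and $C_a$ such that, whenever $n>a$,
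\[
h_0\ge\log_2n+c_a\log_2\frac1{\|a\theta\|}-C_a .
\]

\begin{proof}
Take a lean scheme and keep the notation of the previous proof. Write $\theta=p/a+\delta$ with $a|\delta|=\|a\theta\|\ge1/n$, and put $X=1/(2\|a\theta\|)\le n/2$. If $0<|z|<X$ then $0<|z\delta|<1/(2a)$. Hence $\tau(z)$ lies in one of the $2a$ intervals $(\frac i{2a},\frac{i+1}{2a})$, and the interval determines the sign of $z$.

Let $U$ be a pendant tree of size less than $X$, and consider the trees left on removing its root. If two of their stems have labels in the same interval, they are both rises or both falls of the root's record. Rises and falls alternate, so two successive labels of this kind must be separated by the label of the stem of $U$. There are therefore at most $R=2a+1$ of these trees.

Let $m$ be the number of indices $j$ with $s_j<X$. For $R<j\le m$ we obtain
\[
s_j+1\le(s_{j-1}+1)+\dots+(s_{j-R}+1).
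\]
With (3) for the initial terms, this gives $P_m\le C\lambda_R^m$, where $C$ depends only on $a$. Also $P_m\ge X$, because either $P_m\ge s_{m+1}$, or $m=l$ and $P_m\ge n$. Thus $m\ge\log_2X$ by (3), and
\[
n\le2^{h-m}P_m\le C2^h(\lambda_R/2)^{\log_2X}.
\]
The result follows with $c_a=1-\log_2\lambda_R$.
\end{proof}

\section{Scheme construction}

\subsection{Branches}

We build lean schemes from the leaves inwards. The next definition describes the records of a pendant tree.

\head{Definition 3.1.1} For $0<|z|<n$, a \emph{$z$-branch} is a list of $|z|$ records, with $2|z|-1$ jumps in all, whose sum is constant except for a jump of $-\sgn z$ at $\tau(z)$. Its \emph{times} are the times at which any of its records jumps.

\vspace{.2cm}
The \emph{early record} $\one_{[0,\theta]}$ is a $1$-branch and the \emph{late record} $\one_{[1-\theta,1]}$ is a $(-1)$-branch. Reversing time turns a $z$-branch into a $(-z)$-branch. Since $\tau(n-1)=1-\theta$, an $(n-1)$-branch together with one late record is a lean scheme, and its halts are the times of the branch.

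\head{Lemma 3.1.2} Let $B_i$ be a $z_i$-branch $(1\le i\le d)$ and suppose that $s=1+\sum|z_i|<n$. Place the sign of $z_i$ at $\tau(z_i)$ and a minus sign at $\tau(s)$. If these $d+1$ points are distinct and the signs alternate along $(0,1)$, then the $B_i$ and one further record form an $s$-branch. Its times are those of the $B_i$ together with $\tau(s)$.

\begin{proof}
By alternation there is a step function $\chi:[0,1]\to\{0,1\}$ that rises exactly at the plus signs and falls exactly at the minus signs. By (1) its integral is congruent to $(s-\sum|z_i|)\theta=\theta$, and so equals $\theta$. In the sum of all the records, $\chi$ cancels the jump of each $B_i$ and leaves a fall at $\tau(s)$. The number of jumps is $\sum(2|z_i|-1)+d+1=2s-1$.
\end{proof}

Put $w_a=\lfloor(a+1)\theta\rfloor-\lfloor a\theta\rfloor$, so that $w_a=1$ if $\tau(a)\ge1-\theta$ and $w_a=0$ otherwise. Lemma 3.1.2 gives two rules for positive $a,b$, valid while the resulting size is less than $n$. Each adds at most one time.

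\begin{enumerate}
\item[(i)] An $a$-branch extends to an $(a+1)$-branch.
\item[(ii)] If $w_a\ne w_b$, an $a$-branch and a $b$-branch combine into an $(a+b+1)$-branch.
\end{enumerate}

To check (ii), let $w_a=0$ and $w_b=1$. As $b<n-1$ we have $\tau(a)<1-\theta<\tau(b)$. Hence $\tau(a)+\tau(b)-(1-\theta)$ lies strictly between $\tau(a)$ and $\tau(b)$, and it is equal to $\tau(a+b+1)$. The new record rises, falls and rises.

\head{Lemma 3.1.3} Let $K\ge2$ be an integer with $\theta\ge1/K$.

(a) For $0<s<n$, rules (i) and (ii) produce from early records an $s$-branch with at most $1+(2K-1)\log_2s$ times.

(b) For $0<s<s'<n$, any $s$-branch is contained in an $s'$-branch with at most $K+1+(2K-1)\log_2(s'-s)$ further times.

\begin{proof}
Any $K$ consecutive terms of the sequence $(w_a)$ include a $1$, since $K\theta\ge1$. They also include a $0$, since $\theta\le\frac12$.

(a) For $s<2K$ use (i) alone, which gives $s$ times. For $s\ge2K$ choose $a$ with $\lfloor s/2\rfloor-K+1\le a<\lfloor s/2\rfloor$ and $w_a\ne w_{a+1}$. Extend a copy of an $a$-branch by (i), combine it with the original by (ii), and then use (i) to pass from size $2a+2$ to size $s$. This adds at most $s-2a\le2K-1$ times. As $a<s/2$, the claim follows by induction.

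(b) If $s'-s\le K$ use (i). Otherwise choose $b$ with $s'-s-K\le b<s'-s$ and $w_b\ne w_s$. Attach the $b$-branch of part (a) by (ii), and then use (i) at most $K-1$ times.
\end{proof}

\head{Theorem 3.1.4} For all coprime $r_1\ge r_2$,
\[
\max\Bigl(\frac{r_1}{r_2},\log_2n\Bigr)\le h_0\le\frac{r_1}{r_2}+5\log_2r_2+8 .
\]
Some lean scheme within the upper bound hands over no object more than three times.

\begin{proof}
The lower bounds were proved in Section 2. Write $r_1=ar_2+r_3$ with $0\le r_3<r_2$. Lemma 3.1.3(a) applies to the pair $(r_2+r_3,r_2)$ with $K=3$, and gives a lean scheme with at most $1+5\log_2(3r_2)$ halts. Now apply the construction of Lemma 2.1.5 a total of $a-1$ times, and note that $5\log_23<8$.

In the first scheme each record has at most three jumps, and those that start at the value $1$ have at most two. The construction of Lemma 2.1.5 preserves this property. It adds a jump only to records that started at $1$, which then start at $0$, and its new records have one jump each.
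\end{proof}

\head{Remark 3.1.5} Three cannot be replaced by two. If no object is handed over more than twice, the exchange graph is a directed path or cycle. By (2) its successive labels differ by $\theta$ modulo $1$, so there are at least $n-1$ halts.

\head{Example 3.1.6} In [1, Example 3.6] the scheme $E(180,53)$ is found to have $17$ halts. Six subtractions reduce $(180,53)$ to $(11,10)$, up to the order of the types. For the latter pair and $1\le a\le20$, we have $w_a=1$ exactly when $a$ is even. Rules (i) and (ii) therefore give branches of sizes
\[
1,\quad2,\quad4=1+2+1,\quad6=1+4+1,\quad7,\quad12=4+7+1,\quad20=7+12+1 .
\]
By Lemma 2.1.5, $h_0(180,53)\le6+7=13$, with the same $232$ exchanges as before.

\subsection{Branches that almost double at each halt}

To come close to Theorem 2.2.1(a) we must nearly have equality in (3). We shall join each branch from its $R$ predecessors, using a stock of small branches to make the signs alternate and to reach the exact size required.

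For the rest of Section 3 we fix an integer $K\ge2$ with $\theta\ge1/K$, and implied constants depend only on $K$. We suppose that $R\ge2$ and $q$ are integers such that, for some $p$ coprime to $q$,
\begin{equation}
|\theta-p/q|\le q^{-2},\qquad q\ge160KR,\qquad10Rq<n .
\end{equation}
We put
\[
W=\min(q,R^3\ln q),\qquad L=(2/3)^R\ln n+W .
\]

\head{Proposition 3.2.1} Assume (5), and let $10Rq\le s<n$. There is an $s$-branch with at most $\log_2s+O(L)$ times that contains $\Omega(s/(Rq))$ early records and $\Omega(s/(Rq))$ late records.

\begin{proof}
\emph{Positions.} Put $\gamma=\theta/(4R+8)$. By (5), every point of the circle $\mathbb R/\mathbb Z$ is within $2/q\le\gamma/10$ of one of $\tau(1),\dots,\tau(q)$. Call two points \emph{near} if they are within $\gamma/5$. By approximating $\lceil5/\gamma\rceil$ equally spaced points we obtain a set $D\subseteq\{1,\dots,q\}$ of size $O(R)$ such that every point is near $\tau(d)$ for some $d\in D$.

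Choose $b_0,\dots,b_{R+1},u\in D$ with $\tau(-b_i)$ near $(2i+1)\gamma$ and $\tau(u)$ near $(2R+4)\gamma=\theta/2$. For $j\ge1$ let $\rho_j\in\{1,\dots,R+1\}$ be congruent to $j$ modulo $R+1$. Let $\beta_j\le Rq$ be the sum of the $R$ numbers $b_i$ with $i\notin\{\rho_j-1,\rho_j\}$.

\vspace{.1cm}
\emph{Approximate sizes.} For a real parameter $A$ put $\alpha_j=1$ and $\sigma_j=A$ when $1\le j\le R$, and for $j>R$ put
\[
\alpha_j=\sum_{i=1}^R\alpha_{j-i},\qquad\sigma_j=\sum_{i=1}^R\sigma_{j-i}+\beta_j+4q+1 .
\]
Since $\beta_j+4q+1\le7(R-1)q$, induction gives
\[
A\alpha_j\le\sigma_j\le(A+7q)\alpha_j-7q .
\]
Now $\alpha_{R+1}=R$, and $\alpha_{j+1}\le2\alpha_j$ for $j>R$. As $s-q\ge9Rq$, there is $J>R$ with $9q\alpha_J\le s-q\le18q\alpha_J$. By continuity we may fix $A\in[2q,18q]$ so that $\sigma_J=s-q$. From $\lambda_R^{J-R}\le\alpha_J\le s$ and (4) we have
\begin{equation}
J-R\le\log_2s+O\bigl((2/3)^R\ln n\bigr).
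\end{equation}

\emph{Exact sizes.} Define
\[
T_j=\lfloor\sigma_1+\dots+\sigma_j\rfloor+d_j\quad(0\le j\le J),\qquad s_j=T_j-T_{j-1}\quad(1\le j\le J),
\]
where $d_0\in D$ is arbitrary and $d_1,d_2,\ldots\in D$ are chosen in turn so that $\tau(s_j)$ is near $2\rho_j\gamma$. The error $\epsilon_j=T_j-(\sigma_1+\dots+\sigma_j)$ lies in $(d_j-1,d_j]\subseteq(0,q]$, so $|s_j-\sigma_j|<q$. The $\sigma_j$ are non-decreasing, and hence $0<s_j<s$ for all $j$. Moreover $s_j<19q$ for $j\le R$, and $s_J>s-2q$. For $R<j\le J$ put
\begin{equation}
v_j=s_j-\sum_{i=1}^Rs_{j-i}-\beta_j-u-1=4q-u+\epsilon_j-2\epsilon_{j-1}+\epsilon_{j-R-1}.
\end{equation}
Then $v_j$ is an integer with $q<v_j<6q$. It is within $2$ of $4q-u+d_j-2d_{j-1}+d_{j-R-1}$, so it takes only $O(R^3)$ values.

\vspace{.1cm}
\emph{The stock.} Fix a $z$-branch for each $z$ among $s_1,\dots,s_R$, $u$, the $-b_i$ and the $-v_j$, reversing time for negative $z$. There are $O(R^3)$ such $z$, all with $|z|\le19q$. If we use rule (i) alone, all their times are among the $\tau(\pm i)$ with $1\le i\le19q$. If we use Lemma 3.1.3(a), they have $O(R^3\ln q)$ times in all. Taking the better method, the stock has $O(W)$ times. Each stock branch contains an early record if $z>0$ and a late record if $z<0$.

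\vspace{.1cm}
\emph{Joining.} For $j=R+1,\dots,J$ we form an $s_j$-branch by applying Lemma 3.1.2 to copies of the branches belonging to
\[
s_{j-1},\dots,s_{j-R},\qquad-b_i\ \ (i\ne\rho_j-1,\rho_j),\qquad u,\qquad-v_j .
\]
The size is correct by (7), and we must check alternation. Consider the pattern $-+-\cdots+-$ at the points $\gamma,2\gamma,\dots,(2R+3)\gamma$, and replace the three signs $-+-$ centred at $2\rho_j\gamma$ by a single minus sign there. The result alternates and ends with a minus sign. It is the pattern supplied by the $s_{j-i}$, the $-b_i$ and the new point $\tau(s_j)$. It is followed by the plus sign at $\tau(u)$, so it remains to show that $\tau(-v_j)>\tau(u)$.

Let $\psi:[0,1]\to\{0,1\}$ have the jumps described so far, so that $\psi=1$ after $\tau(u)$. Since $\tau(u)<\theta<1-\tau(u)$, there is $t\in(\tau(u),1)$ with $\int_0^t\psi=\theta$. Applying (1) to $\psi\one_{[0,t]}$ gives
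\[
\theta\equiv t+\Bigl(s_j-\beta_j-\sum_{i=1}^Rs_{j-i}-u\Bigr)\theta=t+(v_j+1)\theta\pmod1 .
\]
Hence $\tau(-v_j)=t>\tau(u)$, as required.

\vspace{.1cm}
\emph{Counting.} Each join adds at most the one time $\tau(s_j)$. We extend the $s_J$-branch to an $s$-branch by rule (i) or by Lemma 3.1.3(b), whichever is cheaper, at a cost of $O(W)$ times. With (6) this gives the stated number of times.

Let $N$ be the number of records in the final branch that were created by joins, counted with multiplicity. Each has at most $2R+2$ stock branches attached directly to it, so
\[
s\le N\bigl(1+19q(2R+2)\bigr)+2q=O(NRq).
\]
Each also has its own copy of the $u$-branch and of a $(-v_j)$-branch. There are therefore at least $N$ early records and at least $N$ late ones.
\end{proof}

Taking $s=n-1$ and adding a late record, we obtain the following.

\head{Theorem 3.2.2} If $\theta\ge1/K$ and (5) holds, then $h_0\le\log_2n+O(L)$.

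\subsection{Schemes with a surplus of exchanges}

Given a surplus, we run $g$ branches of size about $n/g$ in parallel, which saves about $\log_2g$ halts. Their records do not sum to a constant, and we need to correct this with few further halts. The tool is the next lemma, a form of the Hadamard device of [6, 7] that keeps count of how often each equation is used.

A \emph{relation} on a list of real numbers is an integer vector orthogonal to the list. It is \emph{short} if its entries lie in $\{0,\pm1\}$.

\head{Lemma 3.3.1} Let $(c_1,\dots,c_l)$ be a relation on positive reals $x_1,\dots,x_l$, where $l\le4$ and all $|c_i|\le g$ for some positive integer $g$. Let $b\ge2$ be a power of $2$ with $b^{2b-1}>g$. Then the list extends to a list of $O(b)$ non-negative reals, with total at most $5\sum x_i$, on which $(c_1,\dots,c_l,0,\dots,0)$ is a sum of $O(gb^3)$ short relations.

\begin{proof}
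Write $[y]$ for the unit vector belonging to an entry $y$ of the list. Put $y_{i,j}=x_ib^{-j}$ for $0\le j\le2b-1$, where $y_{i,0}$ is the entry $x_i$ and the others are new entries. Identify the indices $1,\dots,2b-1$ with the non-zero elements of a vector space of order $2b$ over $\mathbb F_2$. For each non-zero linear functional $\omega$ append the entry
\[
z_{i,\omega}=\sum_{j:\,\omega(j)=1}y_{i,j}.
\]
This definition is itself a short relation. Put $\eta(\omega,j)=1$ if $\omega(j)=1$ and $\eta(\omega,j)=-1$ otherwise. Exactly $b$ functionals take the value $1$ at a given index $k$, and for $j\ne k$ exactly half of these take the value $1$ at $j$. Therefore $\sum_\omega\eta(\omega,j)z_{i,\omega}=by_{i,j}=y_{i,j-1}$, and the vector $V_{i,j}=[y_{i,j-1}]-b[y_{i,j}]$ equals
\[
\Bigl([y_{i,j-1}]-\sum_\omega\eta(\omega,j)[z_{i,\omega}]\Bigr)+\sum_\omega\eta(\omega,j)\Bigl([z_{i,\omega}]-\sum_{k:\,\omega(k)=1}[y_{i,k}]\Bigr).
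\]
This is a sum of $2b$ short relations.

Let $G=b^\ell$ be the least power of $b$ exceeding $g$, so that $\ell\le2b-1$ and $G\le bg$. Perform the long division of $|c_i|$ by $G$ in base $b$:
\[
m_{i,1}=|c_i|,\qquad bm_{i,j}=Gd_{i,j}+m_{i,j+1}\quad(1\le j\le\ell),
\]
with $0\le m_{i,j}<G$, $0\le d_{i,j}<b$ and $m_{i,\ell+1}=0$. Comparing coefficients gives
\[
|c_i|[x_i]=\sum_{j=1}^\ell m_{i,j}V_{i,j}+G\sum_{j=1}^\ell d_{i,j}[y_{i,j}].
\]
Hence $\sum c_i[x_i]$ is the sum of $O(Gb^2)$ short relations and of $G$ copies of
\[
F=\sum_{i,j}\sgn(c_i)\,d_{i,j}[y_{i,j}],
\]
which must also be a relation. For $1\le\nu<b$ append the entry $u_{i,\nu}=\sum_{j:\,d_{i,j}\ge\nu}y_{i,j}$. Then $F$ differs from the short relation $\sum_{i,\nu}\sgn(c_i)[u_{i,\nu}]$ by a signed sum of the $O(b)$ short relations defining these entries. In all we have used $O(Gb^2)=O(gb^3)$ short relations.

Finally, for each $i$ the $y_{i,j}$ total at most $2x_i$, the $z_{i,\omega}$ total $b\sum_{j\ge1}y_{i,j}\le2x_i$, and the $u_{i,\nu}$ total $|c_i|x_i/G\le x_i$.
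\end{proof}

\head{Theorem 3.3.2} If $\theta\ge1/K$ and (5) holds, then for $1\le e\le n$,
\[
h_e\le\log_2(n/e)+O\Bigl(L+\frac{\ln n}{\ln\ln n}\Bigr).
\]

\begin{proof}
Let $b$ be the least power of $2$ with $b^{2b-1}>20n$, so that $b=O(\ln n/\ln\ln n)$. Put $g=\lfloor e/(CRqb^4)\rfloor$, where $C$ is a large constant depending only on $K$. Note that $\ln(CRqb^4)=O(W+b)$. If $g<2$ then $\log_2e=O(W+b)$, and Theorem 3.2.2 suffices. So let $g\ge2$. It is enough to find an optimal scheme of surplus at most $e$ with at most $\log_2(n/g)+O(L+b)$ halts.

For $0\le j\le g$ put $k_j=\lfloor jr_2/g\rfloor$ and $N_j=\lceil k_j/\theta\rceil$, and for $j\ge1$ put
\[
n_j=N_j-N_{j-1},\qquad\Delta_j=k_j-k_{j-1},\qquad\xi_j=n_j\theta-\Delta_j .
\]
Then $\sum n_j=n$, $\sum\Delta_j=r_2$ and $\sum\xi_j=0$. As $0\le N_j\theta-k_j<\theta$, we have $|\xi_j|<\theta$, that is, $|n_j-\Delta_j/\theta|<1$. Since $\Delta_j$ is $\lfloor r_2/g\rfloor$ or $\lceil r_2/g\rceil$, the $\xi_j$ take at most four values, and $|n_j-n/g|<K+1$. Now $n/g\ge CRqb^4$, so for large $C$ we have $10Rq\le n_j<n$. In particular $\xi_j\ne0$.

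Apply Proposition 3.2.1 to the least $n_j$, and extend copies of that branch by rule (i) to obtain an $n_j$-branch for every $j$. Together these consist of $n$ records with $2n-g$ jumps, occurring at no more than $\log_2(n/g)+O(L)$ times. They include $\Omega(n/(Rq))$ early records and $\Omega(n/(Rq))$ late ones. The records of the $j$th branch have a sum with integral $n_j\theta$ and a single fall at $\tau(n_j)$. Hence the sum of all $n$ records is $r_2+\Phi$, where
\[
\Phi=\sum_{j=1}^g\sgn(\xi_j)\one_{Y_j},\qquad
Y_j=\begin{cases}[0,\xi_j]&\text{if }\xi_j>0,\\ [1+\xi_j,1]&\text{if }\xi_j<0.\end{cases}
\]

It remains to remove $\Phi$. Let $Z=[0,\theta]$ and $Z'=[1-\theta,1]$. A \emph{move} is a function $\pm(\one_A-\one_B)$, where $A\subseteq Z$ and $B\subseteq Z'$ are finite unions of intervals with the same total length. Subtracting $\one_A-\one_B$ from an early record gives a record, as does subtracting $\one_B-\one_A$ from a late one. If instead $A$ and $B$ both lie in $Z$, then $\one_A-\one_B$ is a sum of two moves, by way of the translate $B+1-\theta$.

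To each distinct value $\xi$ of the $\xi_j$, occurring $m$ times say, associate $x_i=|\xi|/20$ and $c_i=20m\sgn\xi$. Apply Lemma 3.3.1 with $20g$ in place of $g$. The extended list has total at most $\theta$, so its entries are the lengths of non-overlapping intervals in $Z$. Let $I_i$ be the interval for $x_i$. On replacing unit vectors by the indicator functions of these intervals, each short relation becomes a sum of two moves. Thus $\sum c_i\one_{I_i}$ is a sum of $O(gb^3)$ moves.

Now cut each $Y_j$ into $20$ equal pieces. The indicator function of a piece differs from the corresponding $\one_{I_i}$ by at most two moves, so $\Phi$ too is a sum of $O(gb^3)$ moves. There are at most four distinct $Y_j$, so all the jumps of these moves lie in one set of $O(b)$ times.

Since $n/(Rq)\ge Cgb^4$, for large $C$ we can subtract each move from a different early or late record, as its sign requires. The records now sum to $r_2$ and so form an optimal scheme. We have added $O(b)$ times and $O(gb^4)$ jumps, with implied constants independent of $C$. For large $C$ the surplus is therefore at most $e$.
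\end{proof}

\section{Least halting numbers}

We shall use Dirichlet's theorem: for each integer $Q\ge1$ there is a reduced fraction $p/q$ with $q\le Q$ and $|q\theta-p|\le1/Q$. Such a fraction satisfies the first condition in (5).

\subsection{Generic pairs}

For $n\ge3$ there are $\varphi(n)/2$ coprime pairs $r_1>r_2$ with sum $n$. Proportions and means refer to this set.

\head{Theorem 4.1.1} For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all sufficiently large $n$, all but a proportion $\varepsilon$ of the pairs satisfy
\[
\log_2n\le h_0\le\log_2n+C\ln\ln n
\]
and, simultaneously for all $e$ with $1\le e\le n$,
\[
\bigl|h_e-\log_2(n/e)\bigr|\le C\frac{\ln n}{\ln\ln n}.
\]

\begin{proof}
The lower bounds hold for every pair by Theorem 2.2.1. Put
\[
K=\lceil10/\varepsilon\rceil,\quad R=\lceil2\log_2\log_2n\rceil,\quad M=160KR,\quad Q=KM,
\]
and take $p/q$ from Dirichlet's theorem. The values of $\theta$ for which $\theta<1/K$ or $q<M$ lie in $O(M^2)$ intervals of total length at most $1/K+2M/Q=3/K$. By inclusion and exclusion, an interval of length $\ell$ contains $\ell\varphi(n)+O(\sqrt n)$ reduced fractions with denominator $n$. These values therefore account for a proportion at most $6/K+o(1)<\varepsilon$ of the pairs.

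For the other pairs (5) holds once $n$ is large. As $(2/3)^R\le1/\log_2n$ and $W\le Q$, we have $L=O(\ln\ln n)$. Now apply Theorems 3.2.2 and 3.3.2.
\end{proof}

The mean of $h(E)$ is discussed in [1, Remark 4.2.2]. Since $h(E)+1$ is the sum of the partial quotients of both $r_1/n$ and $r_2/n$, that mean is asymptotic to $\frac6{\pi^2}(\ln n)^2$ by a theorem of Panov and Liehl (see [2, equation (1)]). The best lean schemes do better by a factor of order $\ln n$.

\head{Corollary 4.1.2} As $n\to\infty$, the mean of $h_0$ is asymptotic to $(2+1/\ln2)\ln n$.

\begin{proof}
For $n/\ln n\le x\le n/2$, M\"obius inversion gives
\[
\sum_{k\le x,\ (k,n)=1}\frac1k=\frac{\varphi(n)}n\Bigl(\ln x+\sum_{p\mid n}\frac{\ln p}{p-1}+O(1)\Bigr)\sim\frac{\varphi(n)}n\ln n,
\]
the inner sum being over primes. So the mean of $r_1/r_2=n/r_2-1$ is $(2+o(1))\ln n$. The pairs with $r_2\le n/\ln n$ form a proportion $o(1)$ of the whole, but already contribute $(2+o(1))\ln n$ to this mean.

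For the lower bound use $h_0\ge r_1/r_2$ on these pairs and $h_0\ge\log_2n$ on the rest. For the upper bound, Theorems 3.1.4 and 4.1.1 show that the mean of $h_0-r_1/r_2$ is at most $(1+5\varepsilon+o(1))\log_2n$ for every $\varepsilon>0$.
\end{proof}

\subsection{Pairs of comparable size}

\head{Theorem 4.2.1} Take a sequence of coprime pairs $r_1>r_2$ with $n\to\infty$ and $r_1/r_2$ bounded. Then $h_0\sim\log_2n$ if and only if
\begin{equation}
\ln\frac1{\|a\theta\|}=o(\ln n)\quad\text{for every fixed positive integer }a .
\end{equation}
In that case $h_e=\log_2(n/e)+o(\ln n)$, uniformly for $1\le e\le n$.

\begin{proof}
The condition is necessary by Proposition 2.2.2. Suppose that it holds. Choose $K$ with $\theta\ge1/K$ throughout the sequence, and fix $R\ge2$. Let $\eta$ be the least value of $\|a\theta\|$ for $1\le a<160KR$, so that $1/\eta=n^{o(1)}$.

Dirichlet's theorem with $Q=\lceil2/\eta\rceil$ gives $q=n^{o(1)}$ with $\|q\theta\|<\eta$, which forces $q\ge160KR$. Thus (5) holds for large $n$, and $W\le R^3\ln q=o(\ln n)$. The errors in Theorems 3.2.2 and 3.3.2 are therefore $O((2/3)^R\ln n)+o(\ln n)$. As $R$ is arbitrary, the claims follow from these theorems and Theorem 2.2.1.
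\end{proof}

In particular, (8) holds whenever $r_1/r_2$ tends to an irrational number.

\head{Example 4.2.2} For successive Fibonacci numbers, $h(E)=\log_\phi n+O(1)$, where $\phi$ is the golden ratio [1, Section 4.2]. Here $\theta\ge\frac13$ and the partial quotients of $\theta$ are at most $2$. With $K=3$ and $R=\lceil2\log_2\log_2n\rceil$, it follows that for large $n$ some convergent of $\theta$ has denominator between $160KR$ and $480KR$. Theorem 3.2.2 gives $h_0=\log_2n+O(\ln\ln n)$. In the limit this saves over $30\%$ of the halts without adding an exchange.

\subsection{Comparison with the Euclidean scheme}

When $r_2=1$ we have $h(E)=h_0=n-1$. Equality is confined to finitely many values of $r_2$.

\head{Corollary 4.3.1} There is a constant $r_0$ such that $h_0<h(E)$ for all coprime $r_1>r_2\ge r_0$.

\begin{proof}
Suppose that $h(E)=h_0$ along a sequence of pairs with $r_2\to\infty$. If $r_1>2r_2$, replacing $r_1$ by $r_1-r_2$ lowers $h(E)$ by one, and lowers $h_0$ by at most one (Lemma 2.1.5). Equality therefore persists, and we may assume that $r_1<2r_2$.

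By Theorem 3.1.4 we now have $h(E)=O(\ln n)$, so the largest partial quotient $A$ of $\theta$ is $O(\ln n)$. If $q_i\le a<q_{i+1}$, where $p_i/q_i$ are the convergents of $\theta$, then
\[
\|a\theta\|\ge|q_i\theta-p_i|\ge\frac1{q_i+q_{i+1}}\ge\frac1{(A+2)a}.
\]
So (8) holds, and $h(E)=h_0\sim\log_2n$. On the other hand, induction on $h=h(E)$ shows that $r_1$ and $r_2$ are at most the Fibonacci numbers $f_{h+1}$ and $f_h$ respectively. This gives $h(E)\ge\log_\phi n-O(1)$, a contradiction.
\end{proof}

\subsection{Charging for both halts and exchanges}

In [1, Section 4.3] each halt carries a fixed charge. Take this to be one unit, and suppose that each exchange also costs a fixed amount $c>0$. As $ce-\log_2e$ is bounded below for $e\ge1$, Theorem 2.2.1 shows that every optimal scheme costs at least
\[
c(n-1)+\log_2n-\log_2\log_2n-O_c(1).
\]
For the pairs covered by Theorem 4.1.1, the least cost of an optimal scheme is therefore $c(n-1)+\log_2n+O(\ln\ln n)$. A lean scheme attains this to within the error term, however small $c$ may be.

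We do not know whether the term $C\ln\ln n$ in Theorem 4.1.1 can be replaced by a constant depending on $\varepsilon$. Nor have we treated three or more types of agent, where optimal schemes need not be uniform and the congruence (2) is no longer available.

\end{document}
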